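# The exact linear convergence rate of first-order primal-dual algorithms on the fused lasso is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract** Condat-Vu, PDFP and AFBA converge linearly on the fused lasso. We ask whether the exact rate can be determined from the data, and prove that it cannot even be approximated. Fix one of these methods, with primal stepsize $\tau=1/L_h$ and a rational stepsize product $\tau\sigma\le 1/8$ for Condat-Vu, or $\tau\sigma\le1/4$ for PDFP and AFBA. There are constants $0<\rho_0<\rho<1$ such that no algorithm can distinguish rational instances whose worst-case asymptotic convergence factor equals $\rho$ from those where it is at most $\rho_0$. This holds even when the problem is strongly convex and its unique saddle point is supplied. The same is true of the factor from a given rational starting point. The instances violate strict complementarity, and their solutions have only two pairs of equal adjacent entries. For strongly convex instances with no such pair, the worst-case factor is a computable algebraic number.

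**Keywords** First-order primal-dual algorithm · Fused lasso · Linear convergence rate · Degeneracy · Undecidability

## 1 Introduction

This paper concerns the exact linear rate of primal-dual algorithms for the fused lasso [18]

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu_1\|x\|_1+\mu_2\|Kx\|_1,\qquad (Kx)_i=x_{i+1}-x_i, \tag{1.1}$$

where $\mu_1,\mu_2>0$. Its saddle point form is

$$\min_x\max_y\ f(x)+h(x)+\langle Kx,y\rangle-g(y), \tag{1.2}$$

with $f=\mu_1\|\cdot\|_1$, $h=\frac12\|A\cdot-b\|^2$, and $g$ the indicator function of $[-\mu_2,\mu_2]^{n-1}$. Write $L=\|K\|<2$ and $L_h=\|A\|^2$.

We consider three methods: (I) Condat-Vu [6,19], (II) the primal-dual fixed-point algorithm PDFP [5], and (III) asymmetric forward-backward-adjoint splitting, AFBA [11]. Each first computes

$$\bar x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^Ty^k-\tau\nabla h(x^k)\big)$$

and then continues as follows:

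$$\begin{aligned}
\text{(I)}\quad& y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\bar x^{k+1}-x^k)\big),&& x^{k+1}=\bar x^{k+1};\\
\text{(II)}\quad& y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K\bar x^{k+1}\big),&& x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^Ty^{k+1}-\tau\nabla h(x^k)\big);\\
\text{(III)}\quad& y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K\bar x^{k+1}\big),&& x^{k+1}=\bar x^{k+1}-\tau K^T(y^{k+1}-y^k).
\end{aligned}$$

Jiang, Wu, Cai and Zhang [10] proved that all three converge linearly under a calmness condition, which they verified for (1.1). They point out that their convergence ratio is not explicit, because the calmness modulus is not. This leads to a question: *given the data, and even the solution, can the true linear rate be found at all?*

In several settings the rate is well understood. Under partial smoothness and nondegeneracy, Liang, Fadili and Peyré [12] showed that Condat-Vu identifies the active manifolds, after which the spectrum of one matrix governs the rate. Without strict complementarity, Díaz et al. [7] obtained partial identification for several primal-dual methods, together with upper bounds on the rate in terms of a restricted subregularity modulus. For linear programming, Liu, Lu and Ge [13] recently proved that the primal-dual hybrid gradient method reduces to a single linear iteration even at degenerate limits. One might therefore hope for an exact description of the rate on all piecewise linear-quadratic problems.

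On the negative side, stability is undecidable for general piecewise affine and saturated linear systems [3,4]. Those reductions are free to choose the dynamics. Here $K$ and the proximal maps are prescribed, the only adjustable matrix $A^TA$ is symmetric, and every trajectory converges linearly.

We show that no effective description of the rate exists for the fused lasso. For $\tau=1/L_h$ and a fixed rational $\tau\sigma$ in the range of Assumption 1 below, we prove the following.

**(i)** On a family of strongly convex, degenerate instances of (1.1), the three methods share a normal form containing an arbitrary small sum of signed squares of positive parts (Lemma 3).

**(ii)** There are constants $\rho_0<\rho<1$, and an instance for every Turing machine, on which each trajectory has convergence factor either exactly $\rho$ or at most $\rho_0$. The factor $\rho$ occurs if and only if the machine runs forever from some configuration (Theorem 1).

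**(iii)** Neither the worst-case factor nor the factor from a given rational point can be computed to within $(\rho-\rho_0)/3$. Every computable upper bound on the worst-case factor is too large by at least $\rho-\rho_0$ on infinitely many instances (Corollary 1).

The main difficulty is that the gap must not depend on the machine and must hold for all starting points, most of which encode no computation. We handle it with an unstable coordinate that records every departure from a correct computation and then moves the trajectory permanently into a faster regime.

Several ingredients are classical. The encoding of tapes goes back to Moore [14] and was combined with Hooper's theorem [9] in [3,4]. Recording a history and erasing intermediate results are Bennett's devices [2]. Factorization into positive definite matrices was studied by Ballantine [1], and clocked simulation by symmetric networks appears in [16].

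Section 2 collects the definitions and the facts about Turing machines. Section 3 proves the main theorem. Section 4 applies it to the computation of rates and gives two complementary positive results. Section 5 concludes.

## 2 Preliminary

### 2.1 Convergence factors and potentials

We write $u=(x,y)$ and $s_+=\max\{s,0\}$. A superscript $+$ denotes the next iterate.

**Proposition 1** [10, Theorem 1, Corollary 1, (3.40) and Sect. 4.2] *Suppose that $\tau\sigma L^2+\tau L_h/2<1$ for (I), or that $\tau\sigma L^2<1$ and $\tau L_h<2$ for (II) and (III). From every $u^0$, the iterates converge R-linearly to a saddle point of (1.2). For every saddle point $\hat u$, the sequence $\|u^k-\hat u\|_G$ is nonincreasing. Here $\|u\|_G^2=\|x\|^2/\tau+\|y\|^2/\sigma$, with the additional term $-2\langle Kx,y\rangle$ for (I).*

**Definition 1** If the saddle point $\hat u$ is unique, the *convergence factor* from $u^0$ and the *worst-case factor* are

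$$r(u^0)=\limsup_{k\to\infty}\|u^k-\hat u\|^{1/k},\qquad r^*=\sup_{u^0}r(u^0).$$

Our instances will have $L_h=1$. The next assumption then implies the conditions of Proposition 1.

**Assumption 1** One of the three methods is fixed, and $\tau=\mu_1=\mu_2=1$. The stepsize $\sigma$ is a fixed rational number, in $(0,1/8]$ for (I) and in $(0,1/4]$ for (II) and (III).

**Definition 2** A *potential* on $\mathbb R^N$ is a finite sum $\Phi(v)=\frac12\sum_j\alpha_j\langle a_j,v\rangle_+^2$ with rational $\alpha_j$ and $a_j$. The *size* of this representation is the spectral norm

$$|\Phi|=\Big\|\sum_j|\alpha_j|a_ja_j^T\Big\|.$$

Size is subadditive. Rational quadratic forms are potentials, since $s^2=s_+^2+(-s)_+^2$. We have $\nabla\Phi(v)-\nabla\Phi(v')=\sum_j\theta_j\alpha_ja_ja_j^T(v-v')$ for some $\theta_j\in[0,1]$, so

$$\|\nabla\Phi(v)-\nabla\Phi(v')\|\le|\Phi|\,\|v-v'\|. \tag{2.1}$$

We also use that every rational positive semidefinite matrix equals $H^TH$ for a computable rational rectangular matrix $H$. This follows from the $LDL^T$ factorization and the four-square theorem.

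### 2.2 Turing machines and shears

A configuration of a Turing machine consists of a state and an arbitrary two-sided infinite tape with a scanned cell. The machine is *immortal* if it runs forever from some configuration. We assume that every machine has at least one instruction.

**Proposition 2** [9] *No algorithm decides whether a given Turing machine is immortal.*

A *shear* is a map of $\mathbb R^D$ that replaces one coordinate $w_i$ by $w_i+\theta w_j$ or by $w_i+\theta(w_j)_+$, where $j\ne i$ and $\theta$ is rational. Shears are positively homogeneous, and their inverses are shears.

**Lemma 1** *From a Turing machine $\mathcal M$ one can compute a composition $F$ of shears of some $\mathbb R^D$, a compact rational box $Z$ (whose sides may be points), and a rational $w^0\in Z$ with the following properties.*

*(1) Some forward orbit of $F$ stays in $Z$ if and only if $\mathcal M$ is immortal.*

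*(2) The orbit of $w^0$ stays in $Z$ if and only if $\mathcal M$ never halts on the blank tape.*

**Proof** Number the symbols $0,\dots,S-1$, with $0$ the blank. Encode a half-tape $(s_1,s_2,\dots)$ as $\sum_i2s_i(2S)^{-i}$. Pushing the symbol $s$ is the affine bijection $x\mapsto(x+2s)/(2S)$ from $[0,1]$ onto an interval $I_s$, and popping is its inverse. The intervals $I_s$ are disjoint. Repeated popping assigns a finite or infinite word to every number in $[0,1]$.

A point $\xi\in\mathbb R^4$ will hold the number of the state, the left half-tape, the right half-tape beginning at the scanned cell, and a history value. List the triples $(q,s,s')$ for which $\mathcal M$ has an instruction in state $q$ reading $s'$, with indices $j=0,\dots,j_0-1$. On the box

$$\Delta_j=\{q\}\times I_s\times I_{s'}\times[0,1],$$

one machine step acts on each of the first three coordinates by an increasing affine map. Let it act on the fourth by $\xi_4\mapsto(\xi_4+2j)/(2j_0)$.

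This defines a bijection $P$ from $\Delta=\bigcup_j\Delta_j$ onto a disjoint union of boxes, affine on each $\Delta_j$. A nonhalting run gives an orbit in $\Delta$. Conversely, an orbit in $\Delta$ acts on its two words as $\mathcal M$ does, and neither word ever becomes empty. Padding finite words with blanks gives a nonhalting run.

Let $P_j$ be the affine piece of $P$ on $\Delta_j$. For a large computable $M$, the coordinatewise maximum

$$\tilde P(\xi)=\max_j\big(P_j(\xi)-M\operatorname{dist}_\infty(\xi,\Delta_j)\mathbf 1\big)$$

extends $P$. Extend $P^{-1}$ to $\tilde P_-$ in the same way. The maps $\tilde P$, $\tilde P_-$ and $\operatorname{dist}_\infty(\cdot,\Delta)$ are built from rational affine functions by rational linear combinations and positive parts.

Let $w$ consist of a coordinate equal to $1$, a flag, two vectors $\xi,\xi'\in\mathbb R^4$, and scratch coordinates equal to $0$. Shears can add any function of this kind to a coordinate that is not among its arguments: compute the intermediate results in the scratch coordinates, add the value, and undo the intermediate steps. Let $F$ perform, in order,

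$$\text{flag}\leftarrow\text{flag}+\operatorname{dist}_\infty(\xi,\Delta),\quad \xi'\leftarrow\xi'+\tilde P(\xi),\quad \xi\leftarrow\xi-\tilde P_-(\xi'),\quad \xi\leftarrow\xi+\xi',\quad \xi'\leftarrow\xi'-\xi.$$

Define $Z$ by requiring that the first coordinate be $1$, that $\xi$ lie in the product of $[0,1]^3$ with an interval containing all state numbers, and that the other coordinates vanish. If $w\in Z$ and $\xi\in\Delta$, then $F$ just replaces $\xi$ by $P(\xi)$. If $w\in Z$ and $\xi\notin\Delta$, the flag becomes positive and $F(w)\notin Z$. This proves (1). For (2), let $w^0$ encode the initial state and the blank tape. □

We next divide $F$ into small gradient steps. A *$\delta$-run* is either a power of a map $w\mapsto w+\alpha\langle a,w\rangle a$, or a single application of a map $w\mapsto w+\alpha\langle a,w\rangle_+a$. In both cases the data are rational and $|\alpha|\|a\|^2\le\delta$.

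**Lemma 2** *For every rational $\delta\in(0,1)$, every shear can be effectively written as a composition of at most $26$ $\delta$-runs.*

**Proof** For rational $a\neq0$ and $\mu>0$, call $S(a,\mu)=I+(\mu-1)aa^T/\|a\|^2$ a stretch. Writing $\mu=(1+\delta)^i\mu'$ with $i\in\mathbb Z$ and $1\le\mu'<1+\delta$ expresses a stretch as two runs.

In a coordinate plane, put $S_0=S((1,1),3)$. Direct multiplication gives

$$S\big((0,1),\tfrac12\big)\,S_0^{-1}\,S\big((1,-2),2\big)\,S_0=\begin{pmatrix}1&-4/5\\0&1\end{pmatrix}.$$

Inversion and conjugation by $S((1,0),\mu)$ produce every nonzero rational off-diagonal entry. A linear shear therefore needs at most six stretches, or twelve runs.

For a nonlinear shear, let $\mathcal N(w)=w+\delta(w_j)_+e_j$, whose inverse is $w\mapsto w-\frac{\delta}{1+\delta}(w_j)_+e_j$. Apply, in order, $w_i\leftarrow w_i-\theta w_j/\delta$, then $\mathcal N$, then $w_i\leftarrow w_i+\theta w_j/\delta$, then $\mathcal N^{-1}$. This adds $\theta(w_j)_+$ to $w_i$ and uses at most $26$ runs. □

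## 3 Exact linear rates of Condat-Vu, PDFP and AFBA

Assumption 1 holds throughout this section. We first derive the normal form, then encode a machine in it, and finally analyze all of its orbits.

### 3.1 A unified normal form

A pair of equal adjacent entries in the solution will give rise to the following linear system, with scalar input $\varphi$ and parameters $\lambda,t$:

$$\begin{aligned}
\text{(I)}\quad& v^+=\lambda(v+\varphi-\eta/t),&&\eta^+=(1-4\sigma)\eta+2\sigma v-\sigma d,\qquad d^+=v-2\eta;\\
\text{(II), (III)}\quad& v^+=\lambda(v+\varphi-\eta^+/t),&&\eta^+=(1-2\sigma)\eta+\sigma v.
\end{aligned} \tag{3.1}$$

Let $M_\lambda$ be its state matrix. Eliminating the variables other than $v$ shows that the $(1,1)$ entry of $(\zeta I-M_\lambda)^{-1}$ is $1/Q(\zeta)$, where

$$Q(\zeta)=\zeta-\lambda+\frac\lambda t\chi(\zeta),\qquad 
\chi(\zeta)=\begin{cases}\dfrac{\sigma(2\zeta-1)}{\zeta^2-(1-4\sigma)\zeta-2\sigma}&\text{for (I)},\\[3mm] \dfrac{\sigma\zeta}{\zeta-1+2\sigma}&\text{for (II), (III)}.\end{cases}$$

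The characteristic polynomial of $M_\lambda$ is $Q$ times the denominator of $\chi$.

In both cases $\chi$ has a simple pole $\bar\rho\in[1/2,1)$ with positive residue, and any other pole has smaller modulus. For (I), this holds because the denominator equals $-1/4$ at $1/2$ and $2\sigma$ at $1$, while its roots have positive sum and negative product.

Fix a rational $t$ with $\max\{\bar\rho,7/8\}<t<1$. For rational $\rho<\bar\rho$ close to $\bar\rho$, put $\lambda=\rho/(1-\chi(\rho)/t)$, so that $Q(\rho)=0$. As $\rho\uparrow\bar\rho$, the number $\lambda$ is positive and of order $\bar\rho-\rho$. Hence $Q'(\rho)\to-\infty$, and the eigenvalues of $M_\lambda$ tend to $0$ and to the poles of $\chi$. We can therefore fix $\rho$ so that:

- $0<\lambda<\rho$, and $\rho$ is a simple eigenvalue of $M_\lambda$;
- all other eigenvalues of $M_\lambda$, and any pole of $\chi$ other than $\bar\rho$, have modulus less than $\rho$;
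- $\nu:=-\lambda/(\rho Q'(\rho))$ lies in $(0,1/4)$.

Divide the state and the input at time $k$ by $\rho^k$. The spectral projector for $\rho$ has $(1,1)$ entry $1/Q'(\rho)\ne0$, so the eigenvector can be normalized to have first entry $1$. Let $z$ be the coordinate along this eigenvector, and let $\psi$ be rational coordinates on the complementary invariant subspace. Then (3.1) becomes

$$z^+=z-\nu\varphi,\qquad\psi^+=\Lambda\psi+\beta\varphi,\qquad v=z+\Gamma\psi, \tag{3.2}$$

where $\Lambda,\beta,\Gamma$ are rational and $\Lambda$ has spectral radius less than $1$. The negative sign in the first equation is the essential contribution of the dual variable.

For a potential $\Phi$ on $\mathbb R^N$ with $N\ge3$, the *normal form* is the system

$$z^+=z+J\nabla\Phi(v),\qquad \psi_i^+=\Lambda\psi_i+\beta\,\partial_i\Phi(v)\quad(i=1,2), \tag{3.3}$$

where

$$v=z+(\Gamma\psi_1,\Gamma\psi_2,0,\dots,0),\qquad J=\operatorname{diag}(-\nu,-\nu,1,\dots,1).$$

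From now on $\psi=(\psi_1,\psi_2)$. We measure $\psi$ in a fixed norm for which $\operatorname{diag}(\Lambda,\Lambda)$ has operator norm $\theta_0<1$. The *growth factor* of an orbit is $\limsup_k(\|z^k\|+\|\psi^k\|)^{1/k}$.

**Lemma 3** *Given a potential with $|\Phi|\le1-t$, one can compute rational $A$, $b$ and $\hat u=(\hat x,\hat y)$ such that $A$ has full column rank, $\|A\|=1$, and $\hat u$ is the unique saddle point of (1.2). The vector $K\hat x$ has exactly two zero entries. Moreover:*

*(1) For every $u^0$, the number $r(u^0)/\rho$ is the growth factor of an orbit of (3.3).*

*(2) The growth factor of every orbit of (3.3) equals $r(u^0)/\rho$ for some $u^0$. If the initial state is rational, a rational such $u^0$ can be computed.*

**Proof** Put $S=\sum_{\alpha_j>0}\alpha_ja_ja_j^T$. Since $-s_+^2=(-s)_+^2-s^2$,

$$\frac{1-t}2\|v\|^2-t\Phi(v)=\frac12v^T\big((1-t)I-tS\big)v+\frac t2\sum_j|\alpha_j|\,\big\langle-\operatorname{sign}(\alpha_j)a_j,v\big\rangle_+^2.$$

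The quadratic form on the right is positive semidefinite. Write it as a sum of squares of rational linear forms, split each square into two squared positive parts, and write each $t|\alpha_j|$ as a sum of rational squares. The right side becomes $\frac12\|(-Bv)_+\|^2$ for a rational matrix $B$. Differentiating this identity, and summing the outer products of the rows of $B$, we obtain

$$v+B^T(-Bv)_+=t\big(v+\nabla\Phi(v)\big),\qquad B^TB\preceq3(1-t)I\preceq\tfrac38I. \tag{3.4}$$

Choose a rational $H$ with $H^TH=I-B^TB-\frac12(e_1e_1^T+e_2e_2^T)$. Form $U\in\mathbb Q^{n\times N}$ from the following rows, in order:

- the four rows $-e_1^T/2,\ e_1^T/2,\ -e_2^T/2,\ e_2^T/2$;
- the rows of $B$, each followed by a zero row;
- the rows of $H$.

Then $U^TU=I$. Let $\mathcal I$ be the set of positions of the rows of $B$. Put

$$W_0=t^{-1}\operatorname{diag}(\lambda,\lambda,\rho,\dots,\rho),\qquad W=UW_0U^T,$$

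and choose a rational $A$ with $A^TA=I-W$. Since $0\preceq W\prec I$ and $W$ is singular, $A$ has full column rank and $\|A\|=1$.

Set $\hat x_1=\hat x_2=1$ and $\hat x_3=\hat x_4=2$. Set $\hat x_i=0$ for $i\in\mathcal I$, and $\hat x_i=i$ for the remaining indices. Then $(K\hat x)_i=0$ exactly for $i=1,3$. Define

$$\hat y=\operatorname{sign}(K\hat x),\qquad b=A\hat x+A(A^TA)^{-1}(\mathbf 1+K^T\hat y),$$

with $\operatorname{sign}0=0$. We have $\nabla h(\hat x)+\mathbf 1+K^T\hat y=0$, $\mathbf 1\in\partial f(\hat x)$ and $K\hat x\in\partial g(\hat y)$, so $\hat u$ is a saddle point. Strong convexity makes $\hat x$ unique. The entries $\hat y_i$ with $i\ne1,3$ are forced by the signs of $K\hat x$. Rows $1$ and $3$ of the stationarity condition then force $\hat y_1$ and $\hat y_3$.

Near $\hat u$, the dual projection returns $y_i^+=\hat y_i$ for $i\ne1,3$. Suppose that these entries already have their final values. Write $\tilde x=x-\hat x$ and $\eta=(y_1,y_3)$, and let $E$ consist of rows $1$ and $3$ of $K$. The first proximal argument is $\hat x+\mathbf 1+W\tilde x-E^T\eta$.

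Let $[\cdot]$ take positive parts on $\mathcal I$ and leave the other entries unchanged. Since $E^T\eta$ vanishes on $\mathcal I$, the three methods read, near $\hat u$,

$$\begin{aligned}
\text{(I)}\quad&\tilde x^+=[W\tilde x]-E^T\eta,&&\eta^+=\eta+\sigma E(2\tilde x^+-\tilde x);\\
\text{(II), (III)}\quad&\tilde x^+=[W\tilde x]-E^T\eta^+,&&\eta^+=\eta+\sigma E([W\tilde x]-E^T\eta).
\end{aligned} \tag{3.5}$$

Put $v=W_0U^T\tilde x$ and, for (I), $d=E\tilde x$. Then

$$W\tilde x=Uv,\qquad EE^T=2I,\qquad E[Uv]=(v_1,v_2),\qquad U^T[Uv]=t(v+\nabla\Phi(v)),$$

where the last identity is (3.4). For $i=1,2$, the variables with index $i$ thus satisfy (3.1) with $\varphi=\partial_i\Phi(v)$. For $i\ge3$ we have $v_i^+=\rho(v_i+\partial_i\Phi(v))$. As $\nabla\Phi$ is positively homogeneous, division by $\rho^k$ gives (3.3).

The variables $(v,\eta,d)$ are linear in the current error, and the next error is bounded by a constant times their norm. Hence $r(u^0)$ equals $\rho$ times the growth factor. By Proposition 1, every trajectory eventually obeys (3.5). This proves (1).

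For (2), note that $\|U^TE^T\eta\|^2=\frac12\|E^T\eta\|^2$. The ranges of $U$ and $E^T$ therefore meet only at $0$, and $\tilde x\mapsto(v,d)$ is onto. So every initial state of (3.3) lifts to some $(\tilde x,\eta)$. Scaling this lift does not change the growth factor. By the monotonicity in Proposition 1, a small computable scale keeps the whole trajectory in the region where (3.5) holds. □

### 3.2 Encoding a machine

We name the coordinates

$$v=(\omega,c,\ell,w)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^D,\qquad N=D+4.$$

Here $\omega$ is a reference amplitude, $c$ is a clock, $\ell$ records errors, and $w$ carries the computation. We begin with the clock.

**Lemma 4** *Given a rational $\delta>0$ and an integer $m_0\ge3$, one can compute $m>m_0$, a potential $\Phi_{\rm clock}(\omega,c)$ of size at most $\delta$, and a rational $m$-periodic orbit of its normal form, with the following properties.*

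*(1) Along the orbit, $z_1=1$, $\psi_1=0$ and $\partial_\omega\Phi_{\rm clock}=0$. The norms of $c$, $(z_2,z_3)$ and $\psi$ are at most $\delta$.*

*(2) The successive values $c^0,\dots,c^{m-1}$ of $c$ are the consecutive vertices of a convex $m$-gon, and their second coordinates are distinct.*

**Proof** After rescaling by $\rho^k$, the subsystem of (3.1) formed by the variables other than $v$ has no eigenvalue on the unit circle. So each $m$-periodic sequence of values of $v$ is produced by a unique $m$-periodic state and input, which depend on it by a rational linear map. In particular, for $|\zeta|=1$ the sequence $\zeta^k$ requires the input $X(\zeta)\zeta^k$, where

$$X(\zeta)=Q(\rho\zeta)/\lambda,\qquad X(1)=0,\qquad X'(1)=-1/\nu.$$

This applies to the first clock coordinate. The second requires the input $c_2^{k+1}-c_2^k$.

Take $\phi=2\pi/m$, $\zeta=e^{\mathrm i\phi}$ and $c^k=(\cos k\phi,\ s\sin k\phi)$. The required input is $Sc^k$, with

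$$S=\begin{pmatrix}\operatorname{Re}X(\zeta)&-\operatorname{Im}X(\zeta)/s\\ s\sin\phi&\cos\phi-1\end{pmatrix}.$$

This matrix is symmetric when $s^2=-\operatorname{Im}X(\zeta)/\sin\phi$, a quantity that tends to $1/\nu>0$ as $m\to\infty$. With this choice, $S=O(1/m)$. Fix $m$ so large that the quadratic forms of all rational symmetric matrices near $S$ have size below $\delta/2$. Then scale the ellipse so that the norms in (1) are below $\delta/2$.

For each $j$, choose three independent rational vectors $a\in\mathbb Q^3$ such that $\langle a,(1,c^j)\rangle>0$ and $\langle a,(1,c^i)\rangle<0$ for all $i\ne j$. These inequalities survive small perturbations. Replace the points $c^j$ by nearby rational points satisfying (2), and $S$ by a nearby rational symmetric matrix $S'$.

At $(1,c^j)$ we need a gradient whose $\omega$-component is zero and whose $c$-component is the required input. It differs from $(0,S'c^j)$ by a rational vector that tends to zero with the perturbation. The three terms $\frac\alpha2\langle a,(\omega,c)\rangle_+^2$ belonging to $j$ can supply this vector exactly, and they vanish near the other vertices. Their coefficients are rational and tend to zero. For a small enough perturbation, adding all these terms to $\frac12c^TS'c$ gives $\Phi_{\rm clock}$.

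All the stated properties can be checked exactly for rational data, so an exhaustive search finds such data. □

Fix a rational $\varepsilon\in(0,1)$ and a machine $\mathcal M$, and let $F,Z,w^0$ be given by Lemma 1. By Lemma 2, $F$ is a composition of at most $n_0$ $\delta$-runs, with $n_0$ independent of $\delta$. Take $\delta=\varepsilon^2/(9n_0)$.

Apply Lemma 4 with tolerance $\varepsilon^2/N$ and with $m$ larger than the total number of single steps in these runs. After padding with identity steps,

$$F=F_{m-1}\circ\dots\circ F_0,$$

and each run occupies a proper interval of indices. Clock indices are read modulo $m$.

Choose a rational cube $Z'$ containing $Z$ and all its images $F_j\circ\dots\circ F_0(Z)$. For rational $\kappa>0$, put $Z_0=\kappa Z$ and $Z_j=\kappa Z'$ for $0<j<m$. Define the set of correct states

$$\mathcal A=\bigcup_{j=0}^{m-1}\{(1,c^j,0,w):w\in Z_j\}.$$

**Lemma 5** *One can compute $\kappa>0$, a potential $\Phi_{\mathcal M}$ of size at most $3\varepsilon^2$, and a continuous positively homogeneous function $\mathcal E(\omega,c,w)$ with the following properties.*

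*(1) At each point $(1,c^j,0,w)\in\mathcal A$, we have $\|w\|_\infty\le\varepsilon/N$ and*

$$\nabla\Phi_{\mathcal M}=\big(0,\ \nabla_c\Phi_{\rm clock}(1,c^j),\ 0,\ F_j(w)-w\big).$$

*(2) $\mathcal E\ge0$ whenever $\omega>0$, and $\mathcal E(1,c,w)=0$ if and only if $(1,c,0,w)\in\mathcal A$.*

*(3) Everywhere, $\partial_\ell\Phi_{\mathcal M}\ge\mathcal E-\varepsilon^2|\ell|$.*

**Proof** We take $\Phi_{\mathcal M}=\Phi_{\rm clock}+\Phi_{\rm gate}+\Phi_{\rm err}$.

*The gates.* Consider a run with data $(\alpha,a)$, and write $s=\langle a,w\rangle$. We use a rational linear form $Y(\omega,c)$ of norm at most $\|a\|$.

For a linear run, choose $Y$ so that $Y(1,c^j)$ is positive on the indices of the run and negative on all others. This is possible because the run corresponds to an arc of a convex polygon. Use the term

$$\frac\alpha4\big[(Y+s)_+^2+(Y-s)_+^2-2Y_+^2\big].$$

It equals $\alpha s^2/2$ where $Y>|s|$, and it vanishes where $Y<-|s|$.

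For a nonlinear run at index $j$, choose $Y$ with $Y(1,c^j)=0$ and $Y(1,c^i)<0$ for $i\ne j$. Use the term

$$\alpha\big[(s+Y)_+^2-\tfrac12(s+2Y)_+^2\big].$$

At $Y=0$, its derivative in $s$ is $\alpha s_+$ and its derivative in $Y$ is zero. It also vanishes where $Y<-|s|$.

Each term has size at most $9|\alpha|\|a\|^2$, so their sum $\Phi_{\rm gate}$ has size at most $\varepsilon^2$. Choose $\kappa$ so small that, for $w\in\kappa Z'$, we have $\|w\|_\infty\le\varepsilon/N$ and each $|s|$ is smaller than every nonzero $|Y(1,c^j)|$. Then $\nabla\Phi_{\rm gate}=(0,0,0,F_j(w)-w)$ at $(1,c^j,0,w)\in\mathcal A$.

*The error function.* Omit the coordinate $\ell$, and let $\mathcal P=\operatorname{conv}\mathcal A$, a rational polytope in the hyperplane $\omega=1$. Choose rational linear forms $Y_j(\omega,c)$ with $Y_j(1,c^j)=1$ and $Y_j(1,c^i)<0$ for $i\ne j$. Put

$$\mathcal E_0=\omega_+-\sum_j(Y_j)_+.$$

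If $c=\sum_i\theta_ic^i$ is a convex combination, then $Y_j(1,c)_+\le\theta_j$, with strict inequality when $0<\theta_j<1$. Hence $\mathcal E_0\ge0$ on $\mathcal P$, with equality exactly when $c$ is a vertex. Since each $Z_j$ is convex, these are exactly the points of $\mathcal A$.

Let $\mathcal E_1$ be the sum of the violations of a homogenized system of rational inequalities describing $\mathcal P$. By Hoffman's bound [8], on $\omega=1$ the function $\mathcal E_1$ dominates a positive multiple of the distance to $\mathcal P$. Since $\mathcal E_0$ is Lipschitz, $\mathcal E=\mathcal E_0+M\mathcal E_1$ satisfies (2) for all large $M$. Each trial value of $M$ can be tested by finitely many linear programs.

Write $\mathcal E=\sum_i\alpha_i(s_i)_+$, where the $s_i$ are linear forms in $(\omega,c,w)$. Define

$$\Phi_{\rm err}=\frac12\sum_i\alpha_i\big[(s_i+\ell)_+^2-(s_i)_+^2\big].$$

After multiplying $\mathcal E$ by a small positive rational, we have $|\Phi_{\rm err}|\le\varepsilon^2$. At $\ell=0$, the gradient of $\Phi_{\rm err}$ is $(0,0,\mathcal E,0)$. This completes the proof of (1). It also gives (3), by (2.1), because no other term involves $\ell$. □

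### 3.3 The gap between the two rates

The coordinates $(\omega,\ell)$ will follow, up to small errors, the planar vector field

$$V(p,\ell)=\big(2(-p)_+-4\nu(\ell-p)_+,\ \ |\ell|-4(\ell-p)_+\big).$$

It is positively homogeneous and satisfies $\|V(q)\|\le6\|q\|$.

**Lemma 6** *There are a rational $\gamma\in(0,1)$ and an open sector $\mathcal C$, with $(1,0)\in\mathcal C\subset\{|\ell|<p/2\}$, for which the following holds. Given $C>0$, let $\varepsilon$ be sufficiently small, and let nonzero vectors $q^k\in\mathbb R^2$ satisfy*

$$\|q^{k+1}-q^k-\varepsilon V(q^k)\|\le C\varepsilon^{3/2}\|q^k\|.$$

*(1) If the sequence leaves $\mathcal C$, it never returns.*

*(2) Either $q^k\in\mathcal C$ for all large $k$, or $\|q^{k+1}\|\le(1-\gamma\varepsilon)\|q^k\|$ for all large $k$.*

**Proof** Suppose that $V(q)=\alpha q$ with $q=(p,\ell)\ne0$ and $\alpha\ge0$. If $p>0$, the first component forces $\alpha=0$ and $\ell\le p$, and the second then gives $\ell=0$. The remaining cases are impossible:

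- if $p\le0<\ell$, then $V_2<0\le\alpha\ell$;
- if $p<0$ and $\ell\le0$, then $V_1\ge(2-4\nu)|p|>0\ge\alpha p$;
- if $p=0>\ell$, then $V_2>0\ge\alpha\ell$.

So every eigendirection other than $(1,0)$ has a negative eigenvalue.

Where $\ell>p$, the matrices of the linear pieces of $V$ are not diagonal. Where $\ell<p$, they are diagonal, with first entry $0$ or $-2$ and second entry $\pm1$. None is scalar, so the angular velocity $\det(q,V(q))$ has finitely many zeros on the unit circle. It takes both signs, since it equals $1$ at $(1,1)$ and $8\nu-2<0$ at $(1,2)$.

Surround these zeros by small open arcs with disjoint closures, and let $\mathcal C$ be the sector over the arc containing $(1,0)$. Choose the arcs and $\gamma$ so that $\langle q,V(q)\rangle\le-2\gamma$ on all the other arcs.

In one step, the angle of $q^k$ changes by $\varepsilon$ times the angular velocity, plus $O(\varepsilon^{3/2})$. On a fixed neighborhood of each complementary closed arc, it therefore moves in one direction, by at least a positive multiple of $\varepsilon$. Hence each endpoint of an arc can be crossed in only one direction. Both directions occur, so the sequence cannot go around the circle. This proves (1).

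It also shows that the sequence eventually stays in one of the open arcs. Claim (2) now follows from

$$\frac{\|q^{k+1}\|}{\|q^k\|}=1+\varepsilon\frac{\langle q^k,V(q^k)\rangle}{\|q^k\|^2}+O(\varepsilon^{3/2}).\qquad\square$$

We can now prove the main result.

**Theorem 1** *Suppose that Assumption 1 holds. There are rational numbers $0<\rho_0<\rho<1$, depending only on the method and on $\sigma$, with the following property. From any Turing machine $\mathcal M$ one can compute a rational instance of (1.1), its unique saddle point $\hat u$, and a rational point $u_{\mathcal M}$. The matrix $A$ has full column rank, $L_h=1$, and $K\hat x$ has exactly two zero entries. Moreover:*

*(1) For every $u^0$, either $r(u^0)=\rho$ or $r(u^0)\le\rho_0$.*

*(2) If $\mathcal M$ is immortal, then $r^*=\rho$. Otherwise $r^*\le\rho_0$.*

*(3) If $\mathcal M$ never halts on the blank tape, then $r(u_{\mathcal M})=\rho$. Otherwise $r(u_{\mathcal M})\le\rho_0$.*

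**Proof** Define

$$\Phi_{\rm core}=\tfrac12\ell_+^2-\tfrac12(-\ell)_+^2-2(\ell-\omega)_+^2+\nu^{-1}(-\omega)_+^2,$$

$$\Phi_{\rm damp}=-\sum_{i\notin\{1,4\}}\frac5{J_{ii}}\Big[\Big(v_i-\frac\varepsilon N\omega\Big)_+^2+\Big(-v_i-\frac\varepsilon N\omega\Big)_+^2\Big],$$

and put

$$\Phi=\varepsilon(\Phi_{\rm core}+\Phi_{\rm damp})+\Phi_{\mathcal M}.$$

The gradients of $\Phi_{\rm core}$ and $\Phi_{\rm damp}$ vanish on $\mathcal A$. So Lemma 5(1) also describes $\nabla\Phi$ on $\mathcal A$.

All constants below depend only on the method and on $\sigma$. In particular, they do not depend on $\mathcal M$ or $N$. The matrix defining $|\Phi_{\rm damp}|$ is diagonal, with entries at most $20/\nu$. Thus $|\Phi|=O(\varepsilon)$.

We fix a rational $\varepsilon$, independent of $\mathcal M$, that is small enough for $|\Phi|\le1-t$ and for the estimates below. Take the instance of Lemma 3, and put $\rho_0=\rho(1-\gamma\varepsilon)$. It remains to find the growth factors of (3.3). Orbits that reach zero have growth factor $0$ and can be ignored.

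*Step 1: reduction to the plane.* By (2.1),

$$\|z^+-z\|\le C\varepsilon(\|z\|+\|\psi\|),\qquad\|\psi^+\|\le\theta_0\|\psi\|+C\varepsilon(\|z\|+\|\psi\|).$$

Hence the cone $\mathcal K_1=\{\|\psi\|\le\sqrt\varepsilon\|z\|\}$ is forward invariant. Outside it, $\|\psi^+\|\le(\theta_0+2C\sqrt\varepsilon)\|\psi\|$. An orbit that never enters $\mathcal K_1$ therefore has growth factor at most $1-\varepsilon$.

Split $z$ into $q=(p,\ell)=(z_1,z_4)$ and the vector $z'$ of remaining coordinates. In this splitting,

$$J\nabla\Phi_{\rm core}(z)=(V(q),0),\qquad J\nabla\Phi_{\rm damp}(z)=(0,-10z')+O(\varepsilon)\|z\|.$$

The second estimate is uniform in $N$. Indeed, each coordinate of $z'$ has error at most $10\varepsilon|p|/N$, and the $p$-component is at most $10(\varepsilon/N)(\|z'\|_1+2\varepsilon|p|)$ in absolute value.

In $\mathcal K_1$ we have $\|v-z\|=O(\sqrt\varepsilon)\|z\|$. Using (2.1) and $|\Phi_{\mathcal M}|\le3\varepsilon^2$, we obtain

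$$q^+=q+\varepsilon V(q)+O(\varepsilon^{3/2})\|z\|,\qquad (z')^+=(1-10\varepsilon)z'+O(\varepsilon^{3/2})\|z\|. \tag{3.6}$$

Let $\mathcal K_2=\mathcal K_1\cap\{\|z'\|\le\|q\|\}$. On this cone, $\|q^+\|\ge(1-7\varepsilon)\|q\|$ and $\|(z')^+\|\le(1-9\varepsilon)\|q\|$, so it is forward invariant. On $\mathcal K_1\setminus\mathcal K_2$, we have $\|(z')^+\|\le(1-9\varepsilon)\|z'\|$.

Lemma 6 applies in $\mathcal K_2$. Consequently every orbit has growth factor at most $1-\gamma\varepsilon$, unless it eventually stays in $\mathcal K_2\cap\{q\in\mathcal C\}$. Call the latter orbits *persistent*.

*Step 2: a persistent orbit has growth factor $1$ and forces immortality.* On $\mathcal K_2\cap\{q\in\mathcal C\}$ we have

$$\|z\|\le2p,\qquad \omega=p(1+O(\sqrt\varepsilon))>|\ell|,\qquad p^+=p(1+O(\varepsilon^{3/2})).$$

In particular $\partial_\ell\Phi_{\rm core}(v)=|\ell|$ exactly. Lemma 5 gives $\ell^+\ge\ell+(\varepsilon-\varepsilon^2)|\ell|+\mathcal E$ with $\mathcal E\ge0$. The ratio $s=\ell/p$ therefore satisfies

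$$s^+\ge s+\frac\varepsilon2|s|+\frac{\mathcal E}{2p}. \tag{3.7}$$

Since $|s|<1/2$, summing (3.7) along a persistent orbit shows that $s\to0$ and $\mathcal E/p\to0$.

Divide each state of the orbit by its value of $p$. From some time on, the normalized states lie in a compact set on which the normalized iteration is continuous. Their set $\Omega$ of limit points is thus nonempty and compact, and the normalized iteration maps it onto itself.

On $\Omega$ we have $\omega>0$, $\ell=0$ and $\mathcal E=0$. So $v/\omega\in\mathcal A$, and hence $\partial_\omega\Phi=0$. It follows that

$$p^+=p,\qquad\psi_1^+=\Lambda\psi_1\qquad\text{on }\Omega.$$

By continuity, $p^{k+1}/p^k\to1$ along the original orbit. Its growth factor is therefore exactly $1$.

Since $\Omega$ is compact and is mapped onto itself, while $\Lambda^k\to0$, we have $\psi_1=0$ on $\Omega$. Thus $\omega=1$ and $v\in\mathcal A$ throughout $\Omega$.

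Consider an orbit in $\Omega$. When $c=c^j$, Lemmas 4 and 5 give $c_2^+=c_2^{j+1}$ and $w^+=F_j(w)$. The next clock value is again a vertex, and the vertices have distinct second coordinates, so it is $c^{j+1}$. Sampling $w/\kappa$ at the times when $c=c^0$ gives an orbit of $F$ in $Z$. By Lemma 1, $\mathcal M$ is immortal.

Together with Lemma 3(1), Steps 1 and 2 prove (1) and the second assertion of (2).

*Step 3: a nonhalting run gives a persistent orbit.* For $\bar w\in Z$, start the first three coordinates of $z$, together with $\psi$, at time $0$ of the periodic orbit in Lemma 4. Set $\ell=0$ and $w=\kappa\bar w$. This state lies in $\mathcal K_2$ and has $q=(1,0)$.

By Lemma 5(1) and induction, as long as $v\in\mathcal A$ the clock follows its periodic orbit, $q$ stays equal to $(1,0)$, and $w$ is moved by the maps $F_j$. By the choice of $Z'$, the orbit can leave $\mathcal A$ only at the end of a period.

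If the $F$-orbit of $\bar w$ stays in $Z$, then $v$ stays in $\mathcal A$ and the growth factor is $1$. By Lemmas 1 and 3(2), this proves the first assertion of (2). Taking $\bar w=w^0$ defines the rational point $u_{\mathcal M}$ and proves the first assertion of (3).

*Step 4: halting.* Suppose that the $F$-orbit of $w^0$ leaves $Z$. The corresponding orbit of (3.3) then reaches a state of $\mathcal K_2$ with $q=(1,0)$ and $\mathcal E>0$. If this orbit were persistent, Lemma 6(1) would keep $q$ in $\mathcal C$ at all times. By (3.7), $s$ would become positive and would never decrease, contradicting $s\to0$. So the growth factor is at most $1-\gamma\varepsilon$, and $r(u_{\mathcal M})\le\rho_0$. □

By (3.5), two consecutive primal errors control the dual error. Theorem 1 therefore also holds when the factors are defined using $\|x^k-\hat x\|$ alone.

## 4 Applications to the computation of rates

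### 4.1 Approximation and upper bounds

**Corollary 1** *Suppose that Assumption 1 holds. Consider rational instances of (1.1) with $A$ of full column rank, $L_h=1$, and a unique saddle point that is supplied with the input.*

*(1) No algorithm approximates $r^*$ to within $(\rho-\rho_0)/3$ on all these instances. The same holds for $r(u^0)$ when a rational $u^0$ is part of the input.*

*(2) If an algorithm returns a rational upper bound $\xi\ge r^*$ for every such instance, then $\xi-r^*\ge\rho-\rho_0$ for infinitely many of them.*

**Proof** By Theorem 1, comparing an approximation with $(\rho+\rho_0)/2$ would decide immortality, or halting on the blank tape. This proves (1). If (2) failed, then for all but finitely many of the instances in Theorem 1, immortality would be equivalent to $\xi\ge\rho$. The exceptions could be stored in a table, contradicting Proposition 2. □

Part (2) applies to every terminating procedure for bounding the rate, whether it uses calmness moduli, spectra of active submatrices or Lyapunov functions.

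What remains possible is convergence from above, with no stopping rule. Suppose that the saddle point is unique. Near $\hat u$, each method has the form $u^+-\hat u=T(u-\hat u)$, where $T$ is continuous, piecewise linear and positively homogeneous. Put $t_k=\max_{\|u\|_\infty\le1}\|T^ku\|_\infty$. For rational data and stepsizes, $\hat u$, $T$ and $t_k$ can be computed by enumerating linear pieces and solving linear programs. A standard compactness argument gives the following.

**Proposition 3** *Under the stepsize conditions of Proposition 1, if the saddle point is unique, then $r^*=\inf_{k\ge1}t_k^{1/k}$.*

**Proof** Submultiplicativity gives $r^*\le\inf_kt_k^{1/k}$. Conversely, let $s>r^*$. By Proposition 1, every orbit of $T$ is a positive multiple of an error sequence. So each unit vector $u$ has some $k\ge1$ with $\|T^ku\|_\infty<s^k$. By compactness, these $k$ can be chosen bounded. Concatenating such segments gives $t_k\le Cs^k$ for all $k$. □

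### 4.2 Solutions without equal adjacent entries

Theorem 1 uses two zero entries of $K\hat x$. If there are none, the worst-case factor is a cone-constrained singular value of the kind studied in [15].

**Proposition 4** *Suppose that the stepsize conditions of Proposition 1 hold, that $A$ has full column rank, and that $K\hat x$ has no zero entry. Put $W=I-\tau A^TA$ and $\hat s=-\nabla h(\hat x)-K^T\hat y$. Let $\mathcal D$ be the product cone whose $i$th factor is*

- *$\mathbb R$, if $\hat x_i\ne0$;*
- *$\{0\}$, if $|\hat s_i|<\mu_1$;*
- *$\hat s_i\mathbb R_+$, otherwise.*

*Then, for all three methods,*

$$r^*=\max\{\langle x',Wx\rangle:\ x,x'\in\mathcal D,\ \|x\|\le1,\ \|x'\|\le1\}.$$

*For rational data and stepsizes, this is a computable algebraic number.*

**Proof** The dual solution is $\hat y=\mu_2\operatorname{sign}(K\hat x)$, and $y^k=\hat y$ for all large $k$. Near $\hat x$, each method then reads $\tilde x^+=\Pi_{\mathcal D}(W\tilde x)$, where $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$.

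Let $s$ be the displayed maximum. Since

$$\|\Pi_{\mathcal D}(a)\|=\max\{\langle x',a\rangle:x'\in\mathcal D,\ \|x'\|\le1\},$$

we have $r^*\le s$. If $s>0$, a maximizing pair satisfies $\Pi_{\mathcal D}(Wx)=sx'$. By the symmetry of $W$, it also satisfies $\Pi_{\mathcal D}(Wx')=sx$. Starting from $(\hat x+\delta x,\hat y)$ with small $\delta>0$ therefore gives the factor $s$. The last assertion follows from quantifier elimination over the reals [17]. □

## 5 Conclusions

For $\tau=1/L_h$ and the stepsize products of Assumption 1, the exact linear rate of Condat-Vu, PDFP and AFBA on strongly convex fused lasso problems cannot be approximated by any algorithm to within a fixed positive error. This is so even though linear convergence is guaranteed and the solution is known. Two pairs of equal adjacent entries suffice for this, while with none the worst-case rate is algebraic.

The instances are degenerate, their dimension grows with the machine, and the gap $\rho-\rho_0$ is small and has not been optimized. We have not settled the case of exactly one equal pair, or of primal stepsizes other than $1/L_h$.
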